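# Moving Windows vs. Automatic Mining: Can Small Price Changes Upset the Coexistence of Two Coins?

Claude

*Autonomous unpublished manuscript*

## Abstract

When two proof-of-work coins share mining hardware, automatic miners move to whichever coin currently pays more. Kwon, Kim, Shin, and Kim observed that Bitcoin and Bitcoin Cash approached stable coexistence once Bitcoin Cash began to set its difficulty from a one-day moving window. They named sudden price changes as a threat to this state. We ask what happens when price changes are arbitrarily gentle.

In our model, blocks arrive at their expected rate, the larger coin's difficulty is fixed, and the relative price is a reflected Brownian motion with small volatility $\sigma$. We study the *swing*, which is the largest surplus or shortfall of work, relative to coexistence, over part of one window. Suppose that the automatic miners have enough power to cover the price range and react to profit differences of order $\sigma^2$. An exponentially weighted difficulty rule then keeps the expected swing at $O(\sigma)$. We prove that a moving window, whether of blocks or of time, makes its long-run average at least $c/\ln^{3/2}(1/\sigma)$.

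For a time window and unlimited automatic power that reacts to every profit difference, we determine the exponent: the expected swing is $(\ln(1/\sigma))^{-1/2+o(1)}$. In that case loyal miners lose, with high probability, a fraction $\Theta(\sigma^2\ln^{3/2}(1/\sigma))$ of their revenue over long periods. The proofs connect chain work to the up-right matching problem.

## I. Introduction

Bitcoin (BTC) and Bitcoin Cash (BCH) can be mined with the same hardware. Kwon et al. [1] modeled the resulting competition as a game and found an equilibrium of *coexistence*, in which each coin receives mining power in proportion to its price. Their data show the two coins approaching it after Nov. 2017, when BCH started to compute its difficulty from the last 144 blocks.

They then asked whether BCH is safe as long as its price makes no sudden move. They pointed to one danger: *automatic miners*, who follow both price and difficulty in real time, may drive the loyal miners away. Their game treats the price as a parameter, however, and so leaves a more basic question open.

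> Suppose that no loyal miner leaves and that the price only drifts gently. Does the mining power of the smaller coin stay about as steady as its price?

In our model the answer is no. Automatic miners replace the work that drops out of a moving window, so they repeat each day what they did the day before. Every price change is added to this daily pattern, and the pattern decays very slowly. We determine how large it becomes.

**Model and analysis.** As in [1], blocks take their expected time, and the larger coin's difficulty does not respond to short-term switching. We let the price be a Brownian motion with volatility $\sigma$, reflected in a band that the automatic miners can cover. Our results concern small $\sigma$, and we write $L=\ln(1/\sigma)$.

**Method.** With a time window and unlimited automatic power, chain work solves an optimization problem: choose past times, at least one window apart, that maximize a sum of prices. The gain from this choice is the supremum of a Gaussian process over monotone curves. The same supremum governs up-right matching [10]–[12], which is where the logarithms come from.

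Our contributions are the following.

1. For block windows and time windows, the long-run mean swing is $\Omega(L^{-3/2})$ if miners react to profit differences of order $\sigma^2$. We also bound it for less attentive miners (Theorem V.2).
2. For a time window with unlimited, fully attentive automatic power, the expected swing is $L^{-1/2}$ up to powers of $\ln L$. The loyal miners' loss is $\Theta(\sigma^2L^{3/2})$ with high probability (Theorem V.3).
3. With the miners of item 1, an exponential rule started at coexistence has expected swing $O(\sigma)$ and expected loss $O(\sigma^2)$ (Theorem V.4). The amplification is therefore due to the window.

## II. Preliminary

### A. Difficulty adjustment

From Nov. 2017 to Nov. 2020, the BCH difficulty was essentially the work in the last 144 blocks divided by the time they took. This is the average mining power over a window of about one day. BCH then adopted ASERT [3], in which the logarithm of the difficulty rises by a fixed amount per block and falls linearly with time. This amounts to an exponentially weighted average of past mining power [2].

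### B. Up-right matching

We use the following published result. The lower bound is due to Shor [10], and the upper bound to Leighton and Shor [11] and Rhee and Talagrand [12].

**Theorem II.1.** *Place $n$ independent uniform points in the unit square and give them independent uniform signs. Let $U$ be the largest sum of signs in a region below the graph of a nondecreasing function. Then $\mathbb EU=\Theta(\sqrt n\ln^{3/4}n)$.*

By Hall's theorem and a reflection of the square, this is the usual statement about the number of unmatched points in a maximum up-right matching. Averaging shows that it also holds for a Poisson number of points with mean $n$.

## III. Related work

Meshkov et al. [8] studied coin-hopping against Bitcoin's difficulty rule. Spiegelman et al. [9] and Kwon et al. [1] analyzed games between coins at given prices. Bissias et al. examined a single price shock [6]. They also showed that, at a constant price, cautious miners converge to coexistence while overly greedy miners oscillate, and they simulated random-walk prices [7].

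Noda et al. [4] and Kawaguchi and Noda [5] related the stability of difficulty rules to the elasticity of the supply of mining power. In [4], the BCH moving window is found to be stable even with volatile prices and highly elastic supply. Our results do not contradict this. We consider almost perfectly elastic miners, and we study how work is distributed *inside* a window.

The closest work is by Ilie et al. [2]. They documented daily oscillations in BCH, traced them to blocks leaving the window, and showed by simulation that an exponential rule removes them. They cite related observations by zawy12 and Toomim. The echo mechanism is due to these authors. To our knowledge, it has not been proved that small price noise sustains large oscillations, and their size has not been determined.

On the mathematical side, Ding and Wirth [13] met the exponent $3/4$ in the random field Ising model. Otto, Palmieri, and Wagner [14] studied optimal curves in independent Brownian potentials with a quadratic cost; see also [15]. Our Lemma C.1 uses the same ingredients as these works: binning, counting, and concentration across scales. Their results do not apply directly, because our curves are monotone, pay a linear cost, and sample a single price path.

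## IV. Model

### A. Notation and assumptions

Let $coin_{\tt A}$ be the larger coin and $coin_{\tt B}$ the smaller. The time unit is the nominal window length, which is one day for BCH. The mining power and difficulty of $coin_{\tt B}$ are $H(t)$ and $D(t)$. They are normalized so that the chain grows by $H/D$ windows' worth of blocks per time unit.

If $k(t)$ is the relative price and $D_{\tt A}$ is the fixed difficulty of $coin_{\tt A}$, the coins pay equally when $D$ equals
$$K(t)=k(t)D_{\tt A}.$$
We simply call $K$ the price. Coexistence means $H=D=K$.

**Assumption 1 (Price).** $K$ is a stationary Brownian motion with volatility $\sigma$, reflected at the ends of $[k_-,k_+]$. Miners cannot foresee it: all processes are adapted to a filtration in which its driving noise is a Brownian motion.

**Assumption 2 (Miners).** Loyal miners have power $b$ and automatic miners have power $f$, where $0<b<k_-<k_+<b+f$. Always $b\le H\le b+f$. For a *tolerance* $\theta\ge0$,
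$$H=b\ \text{ if }D>K+\theta,\qquad H=b+f\ \text{ if }D<K-\theta .$$

Within the tolerance, automatic miners may do anything. For example, when $\theta>0$ they may stay where they are. If the price band is narrow, $f$ can be a small fraction of $b$.

**Assumption 3 (Difficulty).** The smaller coin uses one of three rules.

- *Time window:* $D(t)$ is the average of $H$ over $[s(t),t]$, where $s(t)=t-1$.
- *Block window:* the same, with $s(t)$ defined by $\int_{s(t)}^tH/D=1$.
- *Exponential rule:* $D'=H-D$. Here we set $s(t)=t-1$.

The history before time $0$ is arbitrary, with $H,D\in[b,b+f]$.

We put $\eta=\min\{k_--b,\ b+f-k_+\}$. Positive constants $c,C$ may change from line to line and depend only on $b,f,k_-,k_+$.

**Illustration of the echo.** Take the time window and, for the moment, a smooth price. While automatic miners keep $D=K$, differentiation gives
$$H(t)=H(t-1)+K'(t).\tag{1}$$
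The work done during a given half of the day thus changes by the sum of all past price moves during that half. For a random-walk price, this suggests a pattern of size $\sigma\sqrt m$ after $m$ days.

This is only a heuristic. A Brownian price has no derivative, so the bounds on $H$ interfere with (1) at all small scales and erode the pattern. The task is to measure this erosion.

### B. Measures of instability

**Definition IV.1 (Swing).** The swing at time $t$ is
$$S(t)=\max_{s(t)\le r\le r'\le t}\left|\int_r^{r'}(H-K)\right|.$$

The work in a whole window is of order one, and the price moves by order $\sigma$ within a window. Very rapid switching averages out of $S$.

We also consider the *gap* $D-K$. Compared with mining $coin_{\tt A}$, a loyal miner loses the fraction $(D-K)/D$ of its revenue.

**Definition IV.2 (Abundant automatic mining).** This is the time-window model with $\theta=0$ and no cap on automatic power. The cumulative automatic work $W$ is continuous and nondecreasing, $H\,dt=b\,dt+dW$, and
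$$D(t)=b+W(t)-W(t-1)\ge K(t).$$
Moreover, $W$ increases only when $D=K$.

This idealizes a small coin next to a much larger one. For any history with $D(0)\ge K(0)$, Skorokhod's reflection lemma, applied on successive unit intervals, gives the unique solution
$$W(t)=\max\Big\{W(0),\ \max_{0\le s\le t}\big(W(s-1)+K(s)-b\big)\Big\}.\tag{2}$$
For $t\ge1$, the process $W$ has increased during the last window, and $D$ has not risen since its last increase. Hence $D(t)\le k_+$ and $S(t)\le k_+$.

## V. Analysis

### A. A lower bound for both moving windows

The erosion of the daily pattern is controlled by one quantity. For independent standard Brownian motions $\beta_i$, let
$$G(m)=\mathbb E\sup_{0\le x_1\le\dots\le x_m\le1}\ \sum_{i=1}^m\beta_i(x_i).$$
By scaling, replacing $[0,1]$ with any interval of length $\ell$ gives $\sqrt\ell\,G(m)$.

**Lemma V.1.** *We have $G(m+n)\le G(m)+G(n)$ and $G(m)^2+G(n)^2\le G(m+n)^2$. For $m\ge2$, $G(m)=\Theta(\sqrt m\ln^{3/4}m)$.*

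The last statement is a Gaussian form of Theorem II.1. Appendix A gives the proof.

**Theorem V.2.** *Under Assumptions 1 and 2, let $coin_{\tt B}$ use the time window or the block window. There is $c>0$ such that, for all small $\sigma$, all $\theta\le c\sigma$, and all $T\ge\sigma^{-2}$,*
$$\frac1T\int_0^T\mathbb ES(t)\,dt\ \ge\ \frac{c\,\sigma^2}{\theta+\sigma^2L^{3/2}}.$$
*In particular, the mean swing is $\Omega(L^{-3/2})$ when $\theta\le\sigma^2$.*

The proof, in Appendix B, shows that the erosion is only $O(\theta+\sigma^2L^{3/2})$ per window, while the accumulated noise grows like $\sigma\sqrt m$. The bound holds even if the automatic miners coordinate, within their tolerance, to keep the chain steady.

For the time window, it is easy to see that the swing is an oscillation rather than a persistent bias. The difficulty cannot rise while $H=b$. It also cannot exceed $K+\theta$ for a whole window, since it would then equal $b$. With the symmetric statements, $|D-K|$ is at most $\theta$ plus the range of $K$ over the window. The net surplus over a whole window is therefore $O(\sigma+\theta)$ in expectation, so a large surplus in one part is matched by a shortfall in the rest.

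### B. The exact exponents under abundant automatic mining

**Theorem V.3.** *Under Assumption 1 and abundant automatic mining, for all small $\sigma$, every initial history, and every $t\ge\sigma^{-2}$,*
$$\frac{c}{\sqrt L\,(\ln L)^{5/2}}\ \le\ \mathbb ES(t)\ \le\ \frac{C(\ln L)^5}{\sqrt L}.$$
*Moreover, there is $T=\Theta(1/(\sigma^2L))$ such that, with probability tending to one as $\sigma\to0$,*
$$c\,\sigma^2L^{3/2}\le\frac1T\int_{t-T}^t(D-K)\le C\sigma^2L^{3/2}.$$

The proof is in Appendix C, and we outline it here. Iterating (2) writes $W(t)$ as the best sum of values of $K-b$ at times at least one window apart. Over $m$ windows, leaving a total extra space $\ell$ between these times costs order $\ell$ and gains about $\sigma\sqrt\ell\,G(m)$. The best choice is $\ell\approx\lambda$, where $\lambda\asymp\sigma^2mL^{3/2}$. The net gain, also of order $\lambda$, is the accumulated gap.

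Changing $\ell$ by a whole window costs only about $1/\lambda$. An old pattern higher than $1/\lambda$ is therefore erased within $m$ windows, while new noise builds one of height $\sigma\sqrt m$. The two balance at $m\asymp1/(\sigma^2L)$, where both are of order $L^{-1/2}$.

### C. The exponential rule

**Theorem V.4.** *Under Assumptions 1 and 2, let $coin_{\tt B}$ use the exponential rule with $D(0)=K(0)$. For $\sigma\le1$ and $t\ge1$,*
$$\mathbb E|D(t)-K(t)|\le\theta+\sigma^2/\eta,\qquad \mathbb ES(t)\le C(\sigma+\theta),$$
*where $C$ depends only on $\eta$.*

The short proof is in Appendix D. These bounds do not deteriorate as $f$ grows.

## VI. Application to Bitcoin System

The block window models BCH between Nov. 2017 and Nov. 2020. ASERT corresponds to $(\ln D)'=H/D-1$, up to its time constant, and this is the exponential rule. Table I compares the rules.

**Table I. Mean swing for small $\sigma$.**

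| Rule | Automatic miners | Swing |
|---|---|---|
| Block or time window | Assumption 2, $\theta\le\sigma^2$ | $\Omega(L^{-3/2})$ |
| Time window | Abundant | $L^{-1/2+o(1)}$ |
| Exponential | Assumption 2, $\theta\le\sigma^2$ | $O(\sigma)$ |

Under the exponential rule, the bound on the swing falls in proportion to the volatility. Under a moving window, a calmer market helps very little: the swing decays more slowly than any power of $\sigma$. This gives a theoretical reason for the change that BCH made in 2020.

The effect also differs from the risk of automatic mining described in [1]. There, automatic power comparable to the whole of the smaller coin makes loyal miners leave. Theorem V.2 needs only enough automatic power to cover the price band, and every loyal miner stays.

## VII. Discussion

### A. Factors outside the model

**Random block times.** Real block times are random, and the real difficulty changes once per block. We model neither effect, so our results describe windows with very many blocks. We have not fitted data, and we do not claim that price noise alone caused the oscillations reported in [2].

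**Inattentive miners.** Theorem V.2 shows amplification only when $\theta$ is small compared with $\sigma$. Miners must react to profit differences well below one day's typical price move.

**Constants.** The theorems are asymptotic, and their constants are not meant for numerical prediction.

### B. Open questions

The bounds on the swing in Theorem V.3 differ by a power of $\ln L$, and we expect the true order to be $L^{-1/2}$. For finite $f$ or the block window we prove only a lower bound, and the exact exponent remains open.

## VIII. Conclusion

In a model with expected block times and a Brownian price, a moving window lets attentive automatic miners turn small price changes into a daily oscillation that is only polylogarithmically small in $1/\sigma$. For a time window with abundant automatic mining, we found the exact logarithmic exponents of this oscillation and of the loyal miners' loss. An exponential rule does not have this weakness. Avoiding sudden price changes is thus not enough to keep the mining power of a moving-window coin as steady as its price.

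## Appendix A. Proof of Lemma V.1

Dropping the constraint between coordinates $m$ and $m+1$ gives subadditivity. Confining the first $m$ coordinates to $[0,a]$ and the rest to $[a,1]$ gives $G(m+n)\ge\sqrt a\,G(m)+\sqrt{1-a}\,G(n)$. Optimizing over $a$ proves the second inequality.

Now divide the unit square into $m^2$ equal cells. A *staircase* is a union of cells with nondecreasing column heights, and there are at most $4^m$ staircases. Let $\tilde G(m)$ be the expected maximum weight of a staircase when the cells have independent standard normal weights. Then
$$\tilde G(m)/\sqrt m\le G(m)\le\tilde G(m)/\sqrt m+C\sqrt m.$$
For the left inequality, restrict the $x_i$ to multiples of $1/m$. For the right one, round them down. For a fixed staircase, the rounding error is at most a sum of $m$ independent copies of $|N(0,1/m)|$. The expected maximum of $4^m$ such sums is $O(\sqrt m)$. It remains to show that $\tilde G(m)=\Theta(m\ln^{3/4}m)$.

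*Upper bound.* Apply Theorem II.1 with a Poisson number of points of mean $m^6$. By the $L^1$ Berry–Esseen theorem, each cell's sum of signs, divided by $m^2$, can be coupled to a standard normal with mean error $O(m^{-2})$. The cells are independent, so $\tilde G(m)\le\mathbb EU/m^2+C\le Cm\ln^{3/4}m$.

*Lower bound.* Use mean $m^2\ln m$, and let $N_*$ be the largest number of points in a cell, so $\mathbb EN_*\le C\ln m$. Every region in Theorem II.1 differs from a staircase in at most $2m$ cells. Given the points, the expected maximum over staircases with random signs is at most $\sqrt{\pi/2}$ times that with standard normal weights, by Jensen's inequality. Raising every cell's variance to $N_*$ increases the latter. Therefore
$$cm\ln^{5/4}m\le\mathbb EU\le C\sqrt{\ln m}\;\tilde G(m)+Cm\ln m.$$
This proves the bound for large $m$, and $G(m)>0$ covers the remaining values. ∎

## Appendix B. Proof of Theorem V.2

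Here and in Appendix C, a *path* is an element of $\mathcal P=\{x\in\mathbb R^m:0\le x_1\le\dots\le x_m\}$.

Both rules have a clock, namely time or block height measured in windows, and the window is the last unit of this clock. Its speed lies in $[1/\Lambda,\Lambda]$, where $\Lambda=(b+f)/b$.

Fix a time $t_0$ and an integer $m\ge2$. Let $\tau(v)$ be the stopping time at which the clock has advanced by $v$ since $t_0$, with $\tau(v)=t_0$ for $v\le0$. Put
$$Y(v)=\int_{t_0}^{\tau(v)}(H-K),\qquad S_v=S(\tau(v)).$$
For $v\ge1$, $S_v$ is the range of $Y$ on $[v-1,v]$.

Let $B$ be the Brownian motion driving $K$, with $B(t_0)=0$. Let $\mathcal N$ be the event that $K$ does not reach $k_\pm$ during $[t_0,t_0+\Lambda m]$. On this event, $K=K(t_0)+\sigma B$ throughout that interval. Since $K(t_0)$ is uniform, $\Pr(\mathcal N^c)\le C\sigma\sqrt m$. Define
$$\phi_a(r)=(r-\tau(a-1))\,\mathbf 1\{\tau(a-1)<r\le\tau(a)\},$$
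$$J(a)=\int\phi_a\,dB=\int_{\tau(a-1)}^{\tau(a)}\big(B(\tau(a))-B(r)\big)\,dr,$$
$$X_v(x)=\sum_{i=1}^mJ(v-i+1-x_i),\qquad \Xi_v=\sup_{x\in\mathcal P}\Big\{\sigma|X_v(x)-X_v(0)|-\frac\eta\Lambda x_m\Big\}.$$

**First step: tracing the work backward.** We claim that on $\mathcal N$, for $1\le v\le m$,
$$|Y(v)-Y(1)-\sigma X_v(0)|\le S_1+\Lambda\theta m+\sigma\max_{[0,1]}|J|+\Xi_v.\tag{3}$$

Walk backward from the clock value $v$. From a position $a>1$, *slide* to the largest $a'\in[1,a]$ at which $D\le K+\theta$, and then *jump* to $a'-1$. If there is no such $a'$, slide to $1$. Stop on reaching a position $y\in[0,1]$ in either way.

Along a slide $H=b$, so $Y$ has slope at most $-\eta/\Lambda$. At a jump, the difficulty rule gives
$$Y(a')-Y(a'-1)=\int_{\tau(a'-1)}^{\tau(a')}\big(D(\tau(a'))-K(r)\big)dr\le\Lambda\theta+\sigma J(a').$$

There are $n<m$ jumps. Let $x_i$ be the total distance slid before jump $i$, and for $i>n$ the total distance slid altogether. Term $n+1$ of $X_v(x)$ is $J(y)$, and the later terms vanish. Summing,
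$$Y(v)\le Y(y)+\Lambda\theta m+\sigma X_v(x)-\sigma J(y)-\frac\eta\Lambda x_m.$$
This gives one side of (3). For the other, jump where $D\ge K-\theta$. Along the slides we then have $H=b+f$, and the inequalities reverse.

**Second step: bounding the erosion.** We show that $\mathbb E\Xi_v\le C\sigma^2G(m)^2$.

Since $\tau$ is $\Lambda$-Lipschitz, $\int|\phi_a-\phi_{a'}|\le3\Lambda^2|a-a'|$. The windows of one path are disjoint, so the integrand of $X_v(x)$ lies in $[0,\Lambda]$. Hence $X_v(x)-X_v(x')$ has quadratic variation at most $3\Lambda^3\|x-x'\|_1$. By the exponential martingale inequality, $X_v$ has subgaussian increments in the metric $\|x-x'\|_1^{1/2}$. This is the canonical metric of $\sum_i\beta_i(x_i)$.

We use Talagrand's comparison theorem [16, Theorems 8.5.5 and 8.6.1]. Suppose a continuous process has subgaussian increments in the canonical metric of a centered Gaussian process with expected supremum $\gamma$. Then its range exceeds $C(\gamma+u\cdot\mathrm{diam})$ with probability at most $2e^{-u^2}$.

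On $\{x_m\le\ell\}$ we have $\gamma=\sqrt\ell\,G(m)$ and $\mathrm{diam}=\sqrt{m\ell}\le C\gamma$. Thus $\Gamma_\ell=\sup_{x_m\le\ell}|X_v(x)-X_v(0)|$ satisfies $\mathbb E\Gamma_\ell^4\le C\ell^2G(m)^4$. Put $\ell_j=2^j\sigma^2G(m)^2$. Using $(p-q)_+\le p^4/q^3$,
$$\mathbb E\Xi_v\le\sigma\mathbb E\Gamma_{\ell_0}+\sum_{j\ge0}\mathbb E\Big(\sigma\Gamma_{\ell_{j+1}}-\frac\eta\Lambda\ell_j\Big)_+\le C\ell_0+C\sum_{j\ge0}\frac{\ell_0^2}{\ell_j}\le C\ell_0.$$

**Third step: the accumulated noise.** Let $M=X_m(0)-X_{m-1/2}(0)$. Its integrand is bounded by $\Lambda$ and supported on a time interval of length at most $\Lambda m$. At clock values in $(1/2,m-1/2)$, its absolute value is the duration of a half window, which is at least $1/(2\Lambda)$. So $\mathbb EM^2\ge cm$ and $\mathbb EM^4\le Cm^2$. The Paley–Zygmund inequality gives $\Pr(|M|\ge c\sqrt m)\ge c$.

Apply (3) at $v=m$ and $v=m-1/2$, and use $S_m\ge|Y(m)-Y(m-1/2)|$. When $\sigma\sqrt m$ is below a small constant, taking expectations on $\mathcal N$ yields
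$$\mathbb ES_m+2\mathbb ES_1\ge c\sigma\sqrt m-C\big(\sigma^2G(m)^2+\theta m+\sigma\big).\tag{4}$$

Let $\delta=\sigma^2/(\theta+\sigma^2L^{3/2})$ and $m=\lceil(\varepsilon\delta/\sigma)^2\rceil$, for a small constant $\varepsilon$. If $\theta/\sigma$ and $\sigma$ are small enough, then $\sigma\le\varepsilon^2\delta$. Also $m=o(\sigma^{-2})$, so $G(m)^2\le CmL^{3/2}$. The right side of (4) is then at least $c\varepsilon\delta-C\varepsilon^2\delta$, which is a positive constant times $\delta$ for a suitable $\varepsilon$.

Finally, integrate over $t_0\in[0,T/2]$. The maps $t_0\mapsto\tau(1)$ and $t_0\mapsto\tau(m)$ have slope at least $\Lambda^{-2}$ and take values in $[0,T]$. Hence $3\Lambda^2\int_0^T\mathbb ES\ge c\delta T$. ∎

## Appendix C. Proof of Theorem V.3

**First step: the optimization problem.** Let $m$ be the power of two with $1\le\sigma^2Lm<2$, and let $T=m-2$. Shift time so that the time in the theorem becomes $T$, and condition on the past at the new time $0$. Divide all powers by $K(0)-b$. This changes $\sigma$ by a bounded factor, and we keep the same letter. Put
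$$\lambda=\sigma^2G(m)^2/4,\qquad Q=\ln^5\lambda.$$
By Lemma V.1, $\lambda\asymp\sqrt L$ and $\sigma\sqrt m\asymp1/\lambda$.

Except on an event of unconditional probability $O(L^{-1/2})$, the price is not reflected during $[0,T]$, so $K-b=1+\sigma B$ there. Set $B(s)=0$ for $s\le0$. Iterating (2) gives
$$W(t)=\max\Big\{W(y)+\sum_{i=1}^n\big(1+\sigma B(s_i)\big)\Big\},\tag{5}$$
where $n\ge0$, $y\in[-1,0]$, $s_1\le t$, $s_{i+1}\le s_i-1$, and $y\le s_n-1$. Since the swing is bounded, the exceptional event affects none of our claims. We therefore take (5) as the definition of $W$.

Fix $t\in[T-1,T]$. Encode a choice in (5) by the path with $x_i=t-i+1-s_i$ for $i\le n$ and $x_i=t-n-y$ for $n<i\le m$. Here $n<m$ and $x_m\le m$. Let $x^\circ_i=\lambda i/m$, and define
$$X_t(x)=\sum_{i=1}^mB(t-i+1-x_i),\qquad Z(x)=\sigma X_t(x)-\sigma X_t(x^\circ)-x_m-\lambda.$$
The value of the choice is $(W(y)-y)+t+\lambda+\sigma X_t(x^\circ)+Z(x)$.

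Let $W(y)-y$ attain its maximum $\mu$ over $[-1,0]$ at $y^*$, and put
$$V_t=W(t)-t-\mu-\lambda-\sigma X_t(x^\circ).$$
Choose $n^*$ so that $\ell^*=t-n^*-y^*\in[\lambda,\lambda+1)$. Let $\mathcal P^*$ be the set of paths with $x_i=\ell^*$ for all $i>n^*$. These paths encode choices with $y=y^*$. Hence every optimal path $x^{\rm opt}$ in (5) satisfies
$$\sup_{\mathcal P^*}Z\le V_t\le Z(x^{\rm opt}).\tag{6}$$

**Second step: Gaussian estimates.** For two paths, let $\Delta_i=|x_i-x_i'|$, and let $I_i$ be the interval between their $i$th sampling times. Both sequences of sampling times decrease, so overlapping increments of $B$ have the same sign. Thus
$$d(x,x')^2:=\mathbb E\big(X_t(x)-X_t(x')\big)^2=\int_0^\infty\Big(\sum_i\mathbf 1_{I_i}\Big)^2.$$
For $j>i$, we have $|I_i\cap I_j|\le(\Delta_i-(j-i))_+$. Consequently,
$$d^2\le\sum_i(\Delta_i+\Delta_i^2),\qquad\text{and on }\mathcal P^*,\quad d^2\ge\sum_i\Delta_i.\tag{7}$$

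The Sudakov–Fernique inequality [16, Theorem 7.2.11] says that a centered Gaussian process with larger increment variances has a larger expected supremum. Compare with $\sum_i(\beta_i(x_i)+g_ix_i)$, where the $g_i$ are independent standard normals. If $n$ consecutive coordinates are confined to an interval of length $a$, their part of $X_t$ has expected supremum at most
$$\sqrt a\,G(n)+2a\sqrt n.\tag{8}$$
The second term follows from summation by parts and Doob's inequality.

By Gaussian concentration, $\sup_{\mathcal S}Z$ has subgaussian tails about its mean and its median, with parameter $\sigma\sup_{\mathcal S}d(x,x^\circ)$. Write $\Phi(\mathcal S)=\mathbb E\sup_{\mathcal S}Z$. Applying concentration after recentering at a point of $\mathcal S=\bigcup_{j\le N}\mathcal S_j$ gives
$$\Phi(\mathcal S)\le\max_j\Phi(\mathcal S_j)+\sigma\,\mathrm{diam}_d(\mathcal S)\sqrt{2\ln N}.\tag{9}$$

**Third step: good paths are nearly straight.** For a power of two $R\le m$, split the indices into $R$ equal blocks. Let $\ell_j=x_{jm/R}-x_{(j-1)m/R}$, with $x_0=0$, and define
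$$\mathcal E_R(x)=\sum_{j=1}^R\big(\sqrt{\ell_j}-\sqrt{\lambda/R}\big)^2=x_m+\lambda-2\sqrt{\lambda/R}\sum_j\sqrt{\ell_j}.$$
By concavity, $\mathcal E_R$ is nondecreasing in $R$. Let $\rho$ be the power of two in $[\lambda^2,2\lambda^2)$.

The Euclidean triangle inequality gives $|\sqrt{x_{jm/\rho}}-\sqrt{j\lambda/\rho}|\le\sqrt{\mathcal E_\rho}$. Since paths are monotone, it follows that for $\alpha\le1$ a multiple of $1/\rho$,
$$|x_i-x_i^\circ|\le\mathcal E_\rho+2\sqrt{\alpha\lambda\mathcal E_\rho}+1/\lambda\qquad(i\le\alpha m).\tag{10}$$

**Lemma C.1.** *(a) With probability at least $1-e^{-c\lambda^2}$, all paths with $16\lambda<x_m\le m$ have $Z\le-\lambda$.*

*(b) For all $v\ge0$,*
$$\Pr\Big(\sup_{x_m\le16\lambda}\big(Z+\mathcal E_\rho/8\big)>\frac{CQ+v}\lambda\Big)\le e^{-cv}.$$

*Proof.* (a) Consider the paths with $\ell<x_m\le2\ell$, where $\ell\ge16\lambda$. By (8), the supremum of $\sigma(X_t(x)-X_t(x^\circ))$ over them has mean at most $2\sqrt{2\lambda\ell}+O(\ell/\lambda)\le3\ell/4$. By (7), its concentration parameter is $O(\ell/\lambda)$. It therefore exceeds $\ell$ with probability at most $e^{-c\lambda^2}$. Take a union over the $O(\lambda^2)$ dyadic ranges.

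(b) *Classes.* Let $q=\lceil\log_2(18\lambda^2)\rceil$. For small $\sigma$, we have $\rho^{q+1}\le m$. If $x_m\le16\lambda$, the numbers $\mathcal E_{\rho^i}(x)+1/\lambda$, for $1\le i\le q+1$, are nondecreasing and lie in $[1/\lambda,18\lambda]$. Some consecutive pair therefore has ratio at most $2$. So $x$ belongs to a class
$$\mathcal C=\{x:\ x_m\le16\lambda,\ \ \mathcal E_R\ge h-1/\lambda,\ \ \mathcal E_{\rho R}\le4h\},$$
where $R=\rho^i$ with $1\le i\le q$, and $h=2^j/\lambda\le18\lambda$ with $j\ge0$. There are $O(\ln^2\lambda)$ classes. Fix one, and put $w=\sqrt{h\lambda}\ge1$.

For $x\in\mathcal C$, let $z=x-x^\circ$. By Cauchy–Schwarz, the total variation of $z$ along the grid with $\rho R$ blocks is at most
$$\sqrt{\mathcal E_{\rho R}}\,(\sqrt{x_m}+\sqrt\lambda)\le10w.$$
Inside such a block, monotonicity of $x$ keeps $z$ within $\lambda/(\rho R)\le w/R$ of the interval spanned by its two end values. In particular $|z_i|\le11w$. By (7), the diameter of $\mathcal C\cup\{x^\circ\}$ is $O(w\sqrt m)$.

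*Cells.* For each power of two $P\le R$, partition $\mathcal C$ by the labels
$$\big(\lfloor P\lambda^3x_{jm/P}\rfloor\big)_{j\le P}.$$
These partitions are nested. A label is a nondecreasing sequence of $P$ integers in $[0,16\lambda^4P]$, so there are at most $(C\lambda^4)^P$ cells.

Take two paths in one cell, and sum the variation bound over the $P$ blocks. This gives $\sum_i\Delta_i\le Cmw/P$. Also $\max_i\Delta_i\le22w$. By (7), each cell has diameter at most $Cw\sqrt{m/P}$.

Apply (9) from each partition to the next, starting from $\mathcal C$ itself. Each step costs at most $C(w/\lambda)\sqrt{\ln\lambda}$, and there are $O(\ln^2\lambda)$ steps. The total cost is at most
$$C\sqrt{hQ/\lambda}\le h/4+CQ/\lambda.$$

*Finest cells.* Let $\mathcal S$ be a cell at level $R$. Choose $\hat x\in\mathcal S$, with block increments $\ell_j$, and put $\varepsilon=1/(R\lambda^3)$. In block $j$, all paths of $\mathcal S$ lie in one interval of length $\ell_j+2\varepsilon$. Lemma V.1 gives $\sigma G(m/R)\le2\sqrt{\lambda/R}$. Applying (8) to each block,
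$$\Phi(\mathcal S)\le2\sqrt{\frac\lambda R}\sum_j\big(\sqrt{\ell_j}+\sqrt{2\varepsilon}\big)+2\sigma\sqrt{\frac mR}\,(16\lambda+2R\varepsilon)-\hat x_m+\varepsilon-\lambda.$$
Since $R\ge\lambda^2$, this is at most $-\mathcal E_R(\hat x)+C/\lambda\le-h+C/\lambda$.

Thus $\Phi(\mathcal C)\le-3h/4+CQ/\lambda$. On $\mathcal C$ we have $\mathcal E_\rho/8\le h/2$, and the concentration parameter is $O(\sqrt{h/\lambda})$. The probability in (b), restricted to $\mathcal C$, is therefore at most
$$\exp\Big(-c\,\frac{(h/4+v/\lambda)^2}{h/\lambda}\Big)\le e^{-cv}.$$
Increasing $C$ absorbs the union over classes. ∎

**Lemma C.2.** *For each $t\in[T-1,T]$, with probability at least $1-\lambda^{-3}$, we have $|V_t|\le CQ/\lambda$, and every optimal path in (5) has $\mathcal E_\rho\le CQ/\lambda$.*

*Proof.* Let $Z^*=\sup_{\mathcal P^*}Z$. By (7), Sudakov–Fernique, and subadditivity of $G$,
$$\mathbb EZ^*\ge\sigma\sqrt{\ell^*}G(n^*)-\ell^*-\lambda\ge-(\sqrt{\ell^*}-\sqrt\lambda)^2-\sigma\sqrt{\ell^*}\,G(m-n^*)\ge-\frac1\lambda.$$
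The last step uses $m-n^*\le\lambda+4$. Lemma C.1(b) gives $\mathbb E(Z^*)_+\le CQ/\lambda$, and hence $\mathbb E(Z^*)_-\le CQ/\lambda$.

Now use Markov's inequality and Lemma C.1(b) again. With probability at least $3/4$, we have $Z^*\ge-CQ/\lambda$, and the supremum is attained in
$$\mathcal P^{**}=\{x\in\mathcal P^*:\mathcal E_\rho\le C'Q/\lambda\}.$$
So $\sup_{\mathcal P^{**}}Z$ has median at least $-CQ/\lambda$. By (10), paths in $\mathcal P^{**}$ stay within $C\sqrt Q$ of $x^\circ$, so by (7) the concentration parameter is $O(\sqrt Q/\lambda)$. Therefore $Z^*\ge-2CQ/\lambda$ except with probability $e^{-cQ}$.

Combining this with (6) and both parts of Lemma C.1, with $v=Q$, proves the claim. ∎

**Fourth step: the upper bound on the swing.** For $T-1\le r\le r'\le T$,
$$\int_r^{r'}(H-K)=V_{r'}-V_r+\sigma\big(X_{r'}(x^\circ)-X_r(x^\circ)\big)-\sigma\int_r^{r'}B.$$
By (7), the Gaussian variable $X_{r'}(x^\circ)-X_r(x^\circ)$ has variance at most $2m$. Also, $\sigma\max_{[0,T]}|B|\le Q/\lambda$ except with probability $O(e^{-cQ^2})$.

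Apply these bounds and Lemma C.2 on a grid of $\lceil\lambda\rceil+1$ equally spaced times. Since $W$ is nondecreasing, passing from the grid to all times costs $O(1/\lambda)$. Hence $S(T)\le CQ/\lambda$ except with probability $O(1/\lambda)$. The swing is bounded, so the upper bound follows.

**Fifth step: the lower bound on the swing.** Let $\alpha$ be a power of two of order $c_1/Q$, with $c_1$ a small constant, and put $p=\alpha m$. By Lemma C.2 and (10), with probability $1-o(1)$ the optimal paths for both $t=T$ and $t=T-1/2$ satisfy
$$|x_i-x_i^\circ|\le1/8\qquad(i\le p).\tag{11}$$
Let $\tilde W$ be the maximum in (5) restricted by (11), and put
$$F=\tilde W(T)-\tilde W(T-\tfrac12)-\int_{T-1/2}^T(1+\sigma B).$$
Then $S(T)\ge|F|$ with probability $1-o(1)$.

Let $a_i=T-i+1-x_i^\circ$. Let $\psi$ be the sum, over $1\le i<p$, of trapezoids centered at $a_i-1/2$. Each equals $1$ within distance $1/8$ of its center and vanishes beyond distance $1/4$. Then $\int(\psi')^2=16(p-1)$.

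The sum of $\psi$ over the sampling times is $0$ for every restricted path from $T$. It is $p-1$ for every restricted path from $T-1/2$. Write
$$B=B^\perp+\frac{g\,\psi}{4\sqrt{p-1}},$$
where $g$ is standard normal and independent of $B^\perp$. Since $\psi\ge0$, it follows that $F=F^\perp-\kappa g$, where $F^\perp$ is independent of $g$ and $\kappa\ge\sigma\sqrt{p-1}/4$ is deterministic. Thus
$$\Pr(|F|\le\kappa/2)\le\Pr(|g|\le1/2)<0.4.$$
With probability at least $1/2$, we get $S(T)\ge\kappa/2\ge c/(\lambda\sqrt Q)$. This is the lower bound.

**Sixth step: the gap.** The process $W$ varies by $O(1)$ over a window, so
$$\begin{aligned}\int_0^T(D-K)&=\int_{T-1}^TW-\int_{-1}^0W-\int_0^T(1+\sigma B)\\&=\lambda+V_T+\sigma\Big(X_T(x^\circ)-\int_0^TB\Big)+O(1).\end{aligned}$$
The expression in parentheses equals $\int_0^T\big(\#\{i:a_i\ge r\}-(T-r)\big)\,dB(r)$. Its integrand is at most $\lambda+1$ in absolute value, so after multiplication by $\sigma$ it has standard deviation $O(1)$.

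By Lemma C.2, $\int_0^T(D-K)=(1+o(1))\lambda$ with probability $1-o(1)$. Finally, $\lambda/T\asymp\sigma^2L^{3/2}$. ∎

## Appendix D. Proof of Theorem V.4

When $D>K+\theta$, we have $D'=b-D\le-\eta$. When $D<K-\theta$, we have $D'\ge\eta$. Going back to the last time at which $|D-K|\le\theta$ gives
$$|D(t)-K(t)|\le\theta+A(t),\qquad A(t)=\sup_{0\le r\le t}\big(|K(t)-K(r)|-\eta(t-r)\big).$$

In law, $K$ is the image of a Brownian motion with volatility $\sigma$ under a $1$-Lipschitz folding map. For a standard Brownian motion $\beta$, the variable $\sup_{u\ge0}(\sigma\beta(u)-\eta u)$ has mean $\sigma^2/(2\eta)$. Adding the two signs gives $\mathbb EA(t)\le\sigma^2/\eta$, which proves the first bound.

Let $\omega$ be the range of $K$ on $[t-1,t]$, so $\mathbb E\omega\le C\sigma$. On this interval $A\le A(t-1)+\omega$. Since
$$\int_r^{r'}(H-K)=D(r')-D(r)+\int_r^{r'}(D-K),$$
we obtain $S(t)\le\omega+3(\theta+A(t-1)+\omega)$. Taking expectations proves the second bound. ∎
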